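\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bN}{\mathbf N}
\newcommand{\bW}{\mathbf W}
\newcommand{\bA}{\mathbf A}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\stir}[2]{\genfrac\{\}{0pt}{}{#1}{#2}}

\title{Limits of explicit agreement maxima for an $r\times s$ table\\ with given marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent For two clusterings with two clusters each, the maximum agreement given the marginals has an explicit formula, and it is attained by placing one biggest cluster inside the other. We determine how far these two facts extend to $r\times s$ tables. An explicit solution needs $(r^{s-1}s^{r-1})^{1-o(1)}$ polynomial cases, even for sorted marginals, and we find the exact number for two rows. Containment of a biggest cluster may fail, but in every maximizer some cluster at least $3/4$ as large as the smaller of the two biggest clusters lies inside a cluster of the other clustering. The constant is sharp whenever $r,s\geq3$. We also find the worst-case cost of imposing containment.
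\end{abstract}

\section{Introduction}

The Rand, Jaccard and Fowlkes--Mallows indices compare two clusterings by counting the pairs of observations that they treat alike. None of them can reach the value 1 unless the two clusterings have the same cluster sizes. For this reason \cite{HA85}, in their correction for chance, considered normalizing an index by the largest value that the cluster sizes allow. For all these indices, finding that value amounts to maximizing the sum $Q$ of the squared entries of a contingency table with given marginals.

Most of the work on this problem has been algorithmic; see \cite{LP88}, \cite{M92}, \cite{BS08} and \cite{SHB15}. \cite{KSS15} proved it strongly NP-hard, in the language of R\'enyi entropies. Recently, \cite{L26a} showed that matching the clusters in order of size yields at most twice the minimum number of discordant pairs, and \cite{L26b} obtained an approximation scheme for that minimum.

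A different goal was pursued by \cite{C20}, who solved the $2\times2$ problem explicitly. By relabelling the clusters according to size, and interchanging the clusterings if necessary, he reduced the maximum to a single formula. He expressed the hope that this would lead to explicit solutions for larger tables. He also suggested, from computations with $3\times3$ tables, that maximum agreement requires the biggest cluster of one of the clusterings to lie inside a cluster of the other. We call this the \emph{containment rule}.

Here we find the limits of both proposals. An $r\times s$ table has $r^{s-1}s^{r-1}$ candidate configurations, each with its own formula. For $r=s$, this number divided by the $r!\,s!$ relabellings grows only exponentially, so one might expect sorting to shorten the list drastically. We prove that the sorted problem still needs $(r^{s-1}s^{r-1})^{1-o(1)}$ formulas. Unlike the consequences of NP-hardness, this bound rests on no complexity assumption, and it holds however hard it may be to decide which formula applies. As for the containment rule, it fails for every shape larger than $2\times2$. Our concern is the extent of the failure: we prove a weakened rule, with the best constant for every $r$ and $s$, and we determine how much agreement can be lost by following the original one.

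Section \ref{sec:2} sets up the notation and proves the results, except for the sharpness of the constants related to containment, which is shown by the examples in Section \ref{sec:3}. Section \ref{sec:4} discusses what remains open.

\section{Problem statement and solution}\label{sec:2}

Let $\mathscr C=\{C_1,\dots,C_r\}$ and $\mathscr D=\{D_1,\dots,D_s\}$ be clusterings of $n$ observations, with $r,s\geq2$. Their contingency table $\bN$ has entries $n_{ij}=|C_i\cap D_j|$, row totals $x_i=|C_i|$ and column totals $y_j=|D_j|$. After relabelling, the marginals $\bx$ and $\by$ are \emph{sorted}:
$$x_1\geq\dots\geq x_r>0,\qquad y_1\geq\dots\geq y_s>0.$$
Put $Q(\bN)=\sum_{i,j}n_{ij}^2$. The number of pairs that are together in exactly one clustering (the discordant pairs), and the number of pairs that are separated in both, are
\begin{equation}\label{eq:pairs}
\Delta(\bN)=\frac{\|\bx\|^2+\|\by\|^2}2-Q(\bN),\qquad
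d(\bN)=\frac{Q(\bN)+n^2-\|\bx\|^2-\|\by\|^2}2,
\end{equation}
respectively. We write $Q^*=Q^*(\bx,\by)$ for the maximum of $Q$ given the marginals, and call a table attaining it a \emph{maximizer}. A maximizer also minimizes $\Delta$ and maximizes $d$.

It is convenient to allow tables with non-negative real entries. Then $d(\bN)$ is the sum of the products of two entries sharing neither a row nor a column, so it remains non-negative. Regard the cells as the edges of the complete bipartite graph on the rows and columns, which has
$$\tau(r,s)=r^{s-1}s^{r-1}$$
spanning trees \citep{S62}. The tables with given marginals form a polytope. The support of each vertex is contained in a spanning tree, and the vertices are integral when the marginals are \citep[see][Chapter 19]{S86}. Since $Q$ is strictly convex, every maximizer is a vertex. Thus, for integer marginals, allowing real entries changes neither $Q^*$ nor the maximizers.

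A row or column is \emph{split} if it has more than one positive entry, and \emph{whole} otherwise. A maximizer has at most $r-1$ split columns. If a table with two rows has a single split column, with entries $p$ and $q$, then $Q=\|\by\|^2-2pq$. We call $pq$ the \emph{cost} of such a table, and take the cost to be zero if no column is split.

Our basic tool is an operation that moves a row into a column. Fix a cell $(i,j)$ whose row total does not exceed its column total. Let $z=n_{ij}$, let $\bu$ and $\bv$ list the other entries of row $i$ and of column $j$, and let $t$ be the sum of $\bu$. Choose a vector $0\leq\bv'\leq\bv$ with sum $t$, and a table $\bW$ with row totals $\bv'$ and column totals $\bu$. Form $\bN'$ by replacing $z$, $\bu$, $\bv$ with $z+t$, $0$, $\bv-\bv'$, and adding $\bW$ to the part of $\bN$ outside row $i$ and column $j$. The marginals are preserved, and adding $\bW$ increases the sum of squares by at least $Q(\bW)$. Hence
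\begin{align}
Q(\bN')-Q(\bN)&\geq 2zt+t^2-\|\bu\|^2+\|\bv-\bv'\|^2-\|\bv\|^2+Q(\bW)\nonumber\\
&=2\big\{zt+d(\bW)-\langle\bv',\bv-\bv'\rangle\big\}.\label{eq:move}
\end{align}

Parts a) and b) of the next lemma are essentially Lemmas 3.3 and 4.3 of \cite{L26b}, who trace them to \cite{LP88}. We include their short proofs.

\begin{lemma}\label{lem:ex}
The following hold for arbitrary marginals.
\begin{itemize}
\item[a)] A largest entry of a maximizer equals its row total or its column total.
\item[b)] If row $i$ and column $j$ have the same total, some maximizer has that total in cell $(i,j)$.
\item[c)] Suppose that column $j$ of a maximizer is split and has a largest entry in row $i$. Then every whole column lying in row $i$ has total at least $y_j$.
\end{itemize}
\end{lemma}

\begin{proof}
For a), apply (\ref{eq:move}) at a largest entry $z$, after transposing if necessary. We have $v_k-v_k'<z$ whenever $v'_k>0$, so the right-hand side is positive unless $t=0$. For b), apply (\ref{eq:move}) to any maximizer, with $\bv'=\bv$.

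For c), let $z=n_{ij}$, and let $\bv$ list the other entries of column $j$, with sum $\sigma>0$. Suppose that a whole column of total $g<z+\sigma$ lies in row $i$. Choose $0\leq\bv'\leq\bv$ with sum $\min\{g,\sigma\}$. Within column $j$, move the amounts $\bv'$ into row $i$; within the other column, move the same amounts in the opposite direction. If $g\geq\sigma$, then $Q$ increases by $2\sigma(z+\sigma-g)>0$. If $g<\sigma$, it increases by $2zg-2\langle\bv',\bv-\bv'\rangle$, which is positive as in a).
\end{proof}

We now measure the length of an explicit solution. Let $K(r,s)$ be the least number $K$ for which there are real polynomials $P_1,\dots,P_K$ such that
\begin{equation}\label{eq:K}
Q^*(\bx,\by)\in\{P_1(\bx,\by),\dots,P_K(\bx,\by)\}
\end{equation}
for all sorted integer marginals. Nothing is required of the conditions that select the right polynomial. For $r=s$, the further reduction of interchanging the clusterings can at most halve this number.

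Let $H$ be the linear space of real pairs $(\bx,\by)$ with equal sums. For a spanning tree $T$, taking marginals is a linear bijection from the real matrices supported in $T$ onto $H$. Denote its inverse by $\bN_T(\bx,\by)$, and put $Q_T=Q(\bN_T)$. Different trees give different quadratic forms $Q_T$ on $H$. Indeed, if $\bx$ and $\by$ are the $i$th and $j$th unit vectors, the non-zero entries of $\bN_T$ are alternately $1$ and $-1$ along the path in $T$ from row $i$ to column $j$. So $Q_T=1$ there if and only if $(i,j)\in T$.

Call sorted real marginals \emph{generic} if both vectors are strictly decreasing, no $\bN_T$ vanishes at a cell of $T$, and the values $Q_T$ are all distinct. These conditions exclude finitely many proper algebraic subsets of $H$, so generic marginals are dense among the sorted ones. For generic marginals the maximizer is unique and equals $\bN_T$ for exactly one $T$. We call the trees arising in this way \emph{essential}.

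\begin{lemma}\label{lem:ess}
For all sorted marginals, some essential tree $T$ gives a maximizer $\bN_T$. Moreover, $K(r,s)$ is the number of essential trees.
\end{lemma}

\begin{proof}
Approach the given marginals by generic ones that share the same essential tree $T$. In the limit, $\bN_T\geq0$. If $\bN$ is a maximizer for the given marginals and $0<\varepsilon<1$, then $(1-\varepsilon)\bN$ can be completed, by adding a non-negative matrix, to a table with any sufficiently close marginals. Therefore $Q_T\geq(1-\varepsilon)^2Q^*$ in the limit. This proves the first claim, and shows that the forms $Q_T$ with $T$ essential satisfy (\ref{eq:K}).

Conversely, assume (\ref{eq:K}) and let $T$ be essential. At generic marginals, small perturbations and positive scalings preserve the signs of all the entries of the tree matrices and the order of the values of their forms. So $Q^*=Q_T$ on a non-empty open cone of sorted marginals in $H$. The polynomial $\prod_k(P_k-Q_T)$ vanishes at the integer points of this cone, which include arbitrarily large grids. It therefore vanishes on $H$, and some $P_k$ equals $Q_T$ on $H$. Different trees require different $k$.
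\end{proof}

Write $B_s=\binom s{\lfloor s/2\rfloor}$. Our first result shows that the trivial bound $K(r,s)\leq\tau(r,s)$ has the right exponent.

\begin{theorem}\label{thm:K}
The number of cases in an explicit solution behaves as follows:
\begin{itemize}
\item[a)] $K(r,s)=\tau(r,s)^{1-o(1)}$ as $r+s\to\infty$, uniformly over $r,s\geq2$.
\item[b)] For fixed $r$, the ratio $K(r,s)/r^s$ stays between two positive constants as $s\to\infty$.
\item[c)] $K(2,s)=3\cdot2^{s-1}-2B_s+B_{s-1}-1$ for all $s\geq2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\stir pk$ be the number of partitions of $p$ objects into $k$ non-empty groups, so that $\stir00=1$ and $\stir pk\geq k^{p-k}$ for $p\geq k\geq1$. We first show that
\begin{equation}\label{eq:stir}
K(r,s)\geq2^{1-k-\ell}\stir{s-\ell}k\stir{r-k}\ell\qquad(1\leq k\leq r,\ 0\leq\ell<s).
\end{equation}
Put $h=2^{r-k}-1$ and $L=h^2+2$. Take $s-\ell$ \emph{large columns}, with totals $L,2L,4L,\dots$, and $r-k$ \emph{small rows}, with totals $1,2,4,\dots$. Partition the large columns into $k$ groups, and for each group create a \emph{large row} whose total is that of the group. In the same way, partition the small rows into $\ell$ groups and create $\ell$ \emph{small columns}. Let $\bA$ be the table in which each large column lies whole in the row of its group, and each small row lies whole in the column of its group.

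This table is the unique maximizer. In an integer table, splitting a large column lowers its contribution to $Q$ by at least $2(L-1)>h^2$, whereas the small columns together contribute at most $h^2$. So in a maximizer the large columns are whole. They do not fit in small rows, hence they fill the large rows exactly, and uniqueness of binary expansions forces the chosen groups. The remaining block has largest sum of squares exactly when no small row is split, and binary expansions again force the groups.

Now sort the marginals. The positions of the individual large columns and small rows do not depend on the partitions, so different pairs of partitions give different supports. By Lemma \ref{lem:ess}, each support is contained in an essential tree. To specify one of these supports inside a given tree $T$, we must choose a cell of $T$ in a large row for each large column, and a cell of $T$ in a small column for each small row. These $r+s-k-\ell$ choices are made from disjoint subsets of the $r+s-1$ cells of $T$. If the subsets have sizes $g_i\geq1$, the number of possibilities is $\prod g_i\leq2^{\sum(g_i-1)}\leq2^{k+\ell-1}$. This proves (\ref{eq:stir}).

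For a), we may assume by symmetry that $r\leq s$, so $s\to\infty$. If $r\leq s/\log s$, take $k=r$ and $\ell=0$ to obtain
$$\log K(r,s)\geq(s-2r)\log r=(1-o(1))\,s\log r.$$
In this range $r\log s=o(s\log r)$, as is seen by treating $r\leq\sqrt s$ and $r>\sqrt s$ separately. Hence $\log\tau(r,s)\sim s\log r$. If $r>s/\log s$, take $k=\ell=\lceil r/\log r\rceil$. Then $\log k\sim\log r\sim\log s$, and
$$\log K(r,s)\geq(r+s-4k)\log k-2k\sim(r+s)\log s\sim\log\tau(r,s).$$

For b), the choice $k=r$, $\ell=0$ gives $K(r,s)\geq2^{1-r}r^{s-r}$ for $s\geq r$. For the upper bound, fix generic marginals for each essential tree, and assign every column to a row holding one of its largest entries. There are at most $r^s$ assignments. By Lemma \ref{lem:ex}c), among the columns assigned to a given row, the split ones come last. So the tree is determined by the assignment, the number of split columns assigned to each row, and the set of rows met by each split column. As at most $r-1$ columns are split, $K(r,s)\leq r^r2^{r(r-1)}r^s$.

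For c), describe a spanning tree by a pair $(j,S)$, where $j$ is the column joined to both rows and $S$ is the set of the other columns joined to row 2. Write $y(U)=\sum_{i\in U}y_i$. The entries of column $j$ are then $y(S\cup\{j\})-x_2$ in row 1 and $x_2-y(S)$ in row 2.

Call $U\subseteq\{1,\dots,s\}$ \emph{heavy} if it contains at least half of every initial segment $I=\{1,\dots,i\}$, and \emph{light} otherwise. Heavy sets correspond to walks with $s$ steps $\pm1$ that never go below their starting point, so there are $B_s$ of them \citep[Chapter III]{F68}. If $U$ is heavy, the $k$th element of its complement $U^c$ is preceded by the $k$th element of $U$. Thus, for sorted $\by$,
\begin{equation}\label{eq:heavy}
y(U\cap I)\geq y(U^c\cap I)\quad\text{for every initial segment }I.
\end{equation}
We claim that the essential trees are exactly
\begin{align*}
T_+(U)&=(\max U^c,\,U),&&U\text{ light},\\
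T_-(U)&=(\max U,\,U\setminus\{\max U\}),&&U\text{ light and non-empty}.
\end{align*}

Let $U$ be light. Choose a positive, strictly decreasing $\by$ with distinct subset sums, close to the indicator of an initial segment less than half of which lies in $U$. Then $y(U)<n/2$. Put $x_2=y(U)\pm\varepsilon$ and $x_1=n-x_2$, where $\varepsilon>0$ is small and the minus sign is used only if $U\neq\emptyset$. Unless $U=S$ or $U=S\cup\{j\}$, both entries of column $j$ in the tree $(j,S)$ have non-zero limits as $\varepsilon\to0$. Such a tree either has a negative entry or has cost bounded away from zero. Of the other trees, the feasible ones have $S=U$ for the plus sign and $S\cup\{j\}=U$ for the minus sign. Their cost $\varepsilon(y_j-\varepsilon)$ is least for the largest available $j$. Hence the unique maximizer has support $T_\pm(U)$, and this tree is essential by Lemma \ref{lem:ess}.

Conversely, let $(j,S)$ give the maximizer for some generic marginals. Since $y(S)<x_2<n/2$, the set $S$ is light by (\ref{eq:heavy}). If no column after $j$ lies in row 1, the tree is $T_+(S)$. Otherwise, let column $j$ have entries $q$ in row 1 and $p$ in row 2. Lemma \ref{lem:ex}c) shows first that $q<p$, and then that all columns after $j$ lie in row 1. So $j=\max U$ for $U=S\cup\{j\}$, and it remains to prove that $U$ is light.

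Suppose that $U$ is heavy. Put $\sigma=y_{j+1}+\dots+y_s$ and
$$\delta=y(U)-x_1=y(U)-y(U^c)-q.$$
From $x_1>x_2=y(U)-q$ we get $\delta<q$. From (\ref{eq:heavy}), for the segments of lengths $s$ and $j-1$, we get $\delta\geq-q$ and $\delta\geq p-\sigma>-\sigma$. Place the columns of $U$ in row 1 and the others in row 2, and correct the row totals as follows. If $\delta\geq0$, move the amount $\delta$ of column $j$ to row 2. If $\delta<0$, move the amount $-\delta$ to row 1 from the columns after $j$, splitting at most one of them. In the first case the cost is $\delta(y_j-\delta)$. In the second it is zero or $w(y_i-w)$, with $0<w\leq q$ and $y_i<y_j$. As $q<y_j/2$, both are less than $q(y_j-q)=pq$. This contradiction proves the claim.

Finally, $T_+$ and $T_-$ are injective, and they produce $2^s-B_s$ and $2^s-B_s-1$ trees. The equality $T_+(U)=T_-(U')$ holds exactly when $s\in U'$ and $U=U'\setminus\{s\}$. Subsets of light sets are light, so the coincidences correspond to the light sets containing $s$. Such a set is light if and only if its restriction to $\{1,\dots,s-1\}$ is, so there are $2^{s-1}-B_{s-1}$ coincidences. Subtracting them gives c).
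\end{proof}

We turn to the containment rule, for sorted integer marginals. Put $m=\min\{x_1,y_1\}$. No entry of a table exceeds $m$, and the rule says that every maximizer has an entry equal to $m$. Let $\gamma(r,s)$ be the largest constant $\gamma$ such that, in every $r\times s$ maximizer, some cluster of size at least $\gamma m$ is completely contained in a cluster of the other clustering. By Lemma \ref{lem:ex}a), $\gamma(r,s)$ is the infimum of $M/m$ over all marginals and maximizers, where $M$ denotes the largest entry. \cite{C20} proved that $\gamma(2,2)=1$, and his suggestion was that $\gamma(3,3)=1$.

\begin{theorem}\label{thm:gamma}
For tables larger than $2\times2$, the constant $\gamma(r,s)$ is given as follows:
\begin{itemize}
\item[a)] If $\min\{r,s\}\geq3$, then $\gamma(r,s)=3/4$.
\item[b)] If $\min\{r,s\}=2$ and $\max\{r,s\}\geq3$, then $\gamma(r,s)=8/9$.
\end{itemize}
\end{theorem}

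\begin{proof}
We prove the lower bounds here; the matching examples are in Section \ref{sec:3}.

For a), write $M=3\theta$ and suppose that a maximizer $\bN$ has $m>4\theta$. Assume that $x_1\leq y_1$ and apply (\ref{eq:move}) at the cell $(1,1)$, so that $z+t=m$. Build $\bv'$ by taking entries of $\bv$ one after another until the sum $t$ is reached. At most one entry is taken only in part. If $w$ is the amount taken from it, with $w=0$ if there is no such entry, then
$$\langle\bv',\bv-\bv'\rangle\leq w(3\theta-w).$$
Let $d^*$ be the maximum of $d$ over the auxiliary tables with row totals $(z,\bv')$ and column totals $(z,\bu)$. By Lemma \ref{lem:ex}b), it is attained by a block diagonal table with blocks $z$ and $\bW$, for which $d^*=zt+d(\bW)$. Using this $\bW$ in (\ref{eq:move}) gives a contradiction once we show that
\begin{equation}\label{eq:goal}
d^*>w(3\theta-w).
\end{equation}

Suppose that some of the auxiliary rows have combined total $p\leq m/2$, and some of the auxiliary columns have combined total $q\leq m/2$. Line up $m$ observations and cut the line into consecutive clusters, once for the rows and once for the columns, with the selected ones first. Each of the first $\min\{p,q\}$ observations is separated in both clusterings from each of the last $m-\max\{p,q\}$. Hence
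\begin{equation}\label{eq:two}
d^*\geq\min\{p,q\}\,\big(m-\max\{p,q\}\big).
\end{equation}
This is the optimal $2\times2$ configuration of \cite{C20}, applied to merged clusters.

Both auxiliary marginals have sum $m>4\theta$ and entries at most $3\theta$. Any such vector can be divided into two groups, each with sum greater than $\theta$. Indeed, if one entry exceeds $\theta$, take it alone. Otherwise, accumulate entries until their sum first exceeds $\theta$, when it is at most $2\theta$. So we can choose $p,q\in(\theta,m/2]$, and (\ref{eq:two}) gives $d^*>2\theta^2$. This proves (\ref{eq:goal}) unless $\theta<w<2\theta$.

In that remaining case, keep $q$ and select just the row of total $p=w<m/2$. If $w\leq q$, then $d^*\geq wm/2>2\theta w>w(3\theta-w)$. If $w>q$, then
$$d^*\geq q(m-w)>\theta(4\theta-w)=w(3\theta-w)+(2\theta-w)^2.$$
Thus (\ref{eq:goal}) always holds, and we conclude that $M\geq3m/4$.

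For b), let $r=2$ and take a maximizer with $M<m$. Column 1 is split, with entries $p\geq q>0$, and all the other columns are whole. Their totals are at most $M<y_1$, so by Lemma \ref{lem:ex}c) they all lie in the row of $q$. The row of $p$ has total $p<x_1$. Therefore $x_2=p$ and $x_1=q+\sigma$, where $\sigma=y_2+\dots+y_s$.

If $\sigma\leq p$, then $y_1/2\leq p<x_1\leq y_1$, and placing row 1 inside column 1 would have cost $x_1(y_1-x_1)<pq$. So $\sigma>p$. Now fill row 2 with columns $2,3,\dots$ in this order, splitting at most one, and put everything else in row 1. The cost $\kappa$ of this table is at least $pq$. If $y_2\geq p$, we would have $\kappa=p(y_2-p)<pq$, so $y_2<p$. If $y_2+y_3\geq p$, then
$$\kappa=(p-y_2)(y_2+y_3-p)\leq(p-y_2)(2y_2-p)\leq p^2/8.$$
Otherwise the split column, if any, has total less than $p/2$, and $\kappa\leq p^2/16$. In both cases $q\leq p/8$, and so $M\geq p\geq8y_1/9\geq8m/9$.
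\end{proof}

The last result measures the loss from imposing the containment rule. Let $\Delta^*$ be the minimum of $\Delta$ given the marginals. The table constructed by \cite{L26a} has $n_{11}=m$ and $\Delta\leq2\Delta^*$. For the best table with $n_{11}=m$, the sharp factor is smaller.

\begin{theorem}\label{thm:price}
For all sorted integer marginals there is an integer table $\bN'$ with $n'_{11}=m$ such that
$$Q(\bN')\geq\Big(3-\frac3{\sqrt2}\Big)Q^*\approx0.8787\,Q^*\qquad\text{and}\qquad\Delta(\bN')\leq\frac32\,\Delta^*.$$
For every shape larger than $2\times2$, neither constant can be improved, even if the entry $m$ is allowed in any cell.
\end{theorem}

\begin{proof}
Sharpness is shown in Section \ref{sec:3}. Assume that $x_1\leq y_1$, and apply (\ref{eq:move}) to a maximizer $\bN$ at the cell $(1,1)$. If $t=0$ there is nothing to prove. Otherwise, number the entries of $\bv$ so that $v_1\geq v_2\geq\cdots$, and build $\bv'$ by taking them in this order. Let $v_k$ be the last entry used and $w$ the amount taken from it, and put
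$$E=2\langle\bv',\bv-\bv'\rangle=2w(v_k-w).$$
Let $\bW$ be a maximizer for the marginals $\bv'$ and $\bu$. If $k=1$, then $E=2t(v_1-t)\leq2t(m-t)=2zt$, so $\bN'$ is itself a maximizer. Hence we may assume that $k\geq2$, that is, $v_1<t$.

The $v_1v_2$ pairs formed across the cells $v_1$ and $v_2$ are discordant in $\bN$. By (\ref{eq:pairs}) and (\ref{eq:move}),
$$\Delta(\bN')-\Delta^*\leq E\leq v_k^2/2\leq v_1v_2/2\leq\Delta^*/2.$$

For the bound on $Q$, put $\lambda=3/\sqrt2-2$. We claim that $E\leq\lambda(t^2+\|\bv\|^2)$. If $k\geq3$, then $t^2+\|\bv\|^2\geq7v_k^2\geq14E$, which suffices because $\lambda>1/14$. If $k=2$, put $\mu=(v_1+v_2)/2$ and use $2\sqrt2\,t\mu\leq t^2+2\mu^2$ to get
\begin{align*}
E&=2(t-v_1)(2\mu-t)\leq2(t-\mu)(2\mu-t)=6t\mu-2(t^2+2\mu^2)\\
&\leq\lambda(t^2+2\mu^2)\leq\lambda(t^2+\|\bv\|^2).
\end{align*}
Next, compare $\bW$ with the real table with entries $v'_iu_j/t$, a device also used by \cite{L26a}. Since $t^2-\|\bv'\|^2\geq2w(t-w)\geq E$, this gives
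$$2d(\bW)\geq\frac{(t^2-\|\bu\|^2)(t^2-\|\bv'\|^2)}{t^2}\geq\Big(1-\frac{\|\bu\|^2}{t^2}\Big)E.$$
Finally, by (\ref{eq:move}) and $\|\bu\|\leq t$,
$$Q^*-Q(\bN')\leq E-2d(\bW)\leq\frac{\|\bu\|^2}{t^2}E\leq\lambda\big(\|\bu\|^2+\|\bv\|^2\big)\leq\lambda Q^*,$$
as required.
\end{proof}

\section{Examples}\label{sec:3}

For $s=2,3,4,5,6$, Theorem \ref{thm:K} gives $K(2,s)=2,7,14,33,65$. The two cases for $s=2$ are the formula of \cite{C20} and its transpose. A $2\times10$ table needs exactly $1157$ formulas, and (\ref{eq:stir}) with $k=\ell=5$ shows that a $20\times20$ table needs more than $8\cdot10^{13}$.

To see where the constant $3/4$ comes from, take positive integers with $3p/2<g<2p$, and the marginals $\bx=(2p,g,g)$ and $\by=(2g,p,p)$, so that $m=2p$. Consider the tables
$$\bA=\begin{pmatrix}0&p&p\\g&0&0\\g&0&0\end{pmatrix},\qquad
\bA'=\begin{pmatrix}2p&0&0\\2g-2p&2p-g&0\\0&g-p&p\end{pmatrix}.$$
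An entry $m$ can occur only in cell $(1,1)$. It leaves a $2\times3$ table with marginals $(g,g)$ and $(2g-2p,p,p)$. No two of these columns fit in one row, so a maximizer of the smaller table has one whole column in each row and splits the third. Its cost is $(g-p)^2$ or $(g-p)(2p-g)$, and the latter is smaller. Hence $\bA'$ is best among the real tables with an entry $m$. However,
$$Q(\bA)-Q(\bA')=2(2g-3p)(2p-g)>0.$$
For instance, for $\bx=(6,5,5)$ and $\by=(10,3,3)$, halving both biggest clusters gives $Q=68$, while containment allows only $Q=66$. By Lemma \ref{lem:ex}a), the largest entry of any maximizer is a cluster size less than $m$, so $M\leq g$. Letting $g/p$ decrease to $3/2$ shows that $\gamma(3,3)\leq3/4$.

The other three constants come from a single family. Take positive integers $g,p,q$ with $g<p<2g$, and the marginals $\bx=(2g+q,p)$ and $\by=(p+q,g,g)$, so that $m=p+q$. Now let
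$$\bA=\begin{pmatrix}q&g&g\\p&0&0\end{pmatrix},\qquad
\bA'=\begin{pmatrix}p+q&2g-p&0\\0&p-g&g\end{pmatrix}.$$
Again an entry $m$ can occur only in cell $(1,1)$. It leaves a $2\times2$ problem whose two vertices differ only in the order of the columns, so $\bA'$ is best among the real tables with an entry $m$. Here
$$Q(\bA)-Q(\bA')=\Delta(\bA')-\Delta(\bA)=2(p-g)(2g-p)-2pq.$$
For $(g,p,q)=(6k,8k,k-1)$ with $k\geq2$, this difference is $16k>0$. As before, every maximizer has $M\leq p$, and $p/m=8k/(9k-1)$. Hence $\gamma(2,3)\leq8/9$.

Next take $q=1$, and let $g\to\infty$ with $p/g\to\rho\in(1,2)$. Then $Q(\bA)\sim(\rho^2+2)g^2$ and $\Delta(\bA)\sim g^2$, so
\begin{align*}
\frac{Q(\bA')}{Q^*}&\leq\frac{Q(\bA')}{Q(\bA)}\longrightarrow1-\frac{2(\rho-1)(2-\rho)}{\rho^2+2},\\
\frac{\Delta(\bA')}{\Delta^*}&\geq\frac{\Delta(\bA')}{\Delta(\bA)}\longrightarrow1+2(\rho-1)(2-\rho).
\end{align*}
The first limit is $3-3/\sqrt2$ for $\rho=\sqrt2$, and the second is $3/2$ for $\rho=3/2$.

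It remains to pass to larger shapes. Fix the marginals of one of these examples, or of its transpose, and multiply them by a large integer $L$. Detach singleton clusters from the last row and the last column until the required shape is reached. The new value of $m$ is $Lm$. Divide the resulting tables by $L$ and let $L\to\infty$. The added rows and columns vanish, so every limit point is a real table with the original marginals. Moreover, $L$ times an original maximizer can be adapted to the new marginals by relabelling a bounded number of observations. It follows that limit points of maximizers are maximizers, and that $Q^*/L^2$ and $\Delta^*/L^2$ tend to their original values. Also, limit points of tables with an entry $Lm$ have an entry $m$. All the bounds above therefore persist in the limit, which completes the proofs of Theorems \ref{thm:gamma} and \ref{thm:price}.

\section{Conclusions}\label{sec:4}

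Two features of the $2\times2$ solution do not survive in larger tables. Sorting the clusters no longer reduces the maximum to a short list of formulas, and neither biggest cluster need be contained in a cluster of the other clustering. What survives, for tables of every size, is that a maximizer keeps intact some cluster of size at least $3m/4$. In particular, the containment rule does hold whenever no cluster size lies in the interval $[3m/4,m)$. Deleting the observations of an intact cluster leaves a maximizer for the remaining marginals, so an exact recursive search may be restricted to clusters of this relative size at every step.

Theorem \ref{thm:K} concerns solutions given by a list of polynomial formulas. It does not rule out compact descriptions by a recursion or by a maximum over subsets. It also leaves open the finer growth of the number of cases for square tables. The proof gives
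$$2r\log r-2r\log\log r-O(r)\leq\log K(r,r)\leq(2r-2)\log r,$$
and we do not know whether a correction of order $r\log\log r$ is really present.

\end{document}
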